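# A Sharp Comparison of the Lorden and Pollak Criteria for Intermittent and Persistent Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change detection rule can be judged under the least favorable pre-change history (Lorden) or on average over histories (Pollak). For intermittent changes of unknown duration this gives two optimization problems, and Sokolov, Spivak, and Tartakovsky asked how they are related. We answer this question non-asymptotically. We assume only that the nominal observations are i.i.d. with a known law and that the under-change data are independent of them. For every under-change law and duration distribution, the optimal Pollak risk at average run length $\gamma$ lies between the optimal Lorden risk at $\gamma$ and its average over $[0,\gamma]$. This bound cannot be improved. It implies that the worst history costs at most a factor $e$ in run length, in geometric mean over the detection probability. We also convert any rule into one whose Lorden delay exceeds the original Pollak delay by at most a constant, for all i.i.d. alternatives simultaneously. The constant depends on the alternative, but not on the rule or on $\gamma$. Both results extend to the local conditional false alarm constraint.

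## 1. Introduction

Many changes of practical interest do not last: a satellite crosses a frame, an attack on a network ends, a navigation fault clears. The goal is then a high probability of raising the alarm before the change is over (Guépié, Fillatre, and Nikiforov 2012; Tartakovsky et al. 2021). For a persistent change the goal is a small expected delay.

In both settings one must decide how to treat the observations that precede the change. Lorden (1971) conditions on the least favorable history. Pollak (1985) averages over the histories that produced no alarm. The first guarantee is stronger, and it remains valid when the change is triggered by the data (Moustakides 2008). The second is the one that simulations usually estimate. Sokolov, Spivak, and Tartakovsky (2022) stated both versions for a change of unknown duration, adopted the second, and closed by asking how the two problems are connected.

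What is known about this connection comes from treating each problem separately. For expected delay and a known i.i.d. alternative, CUSUM solves Lorden's problem (Moustakides 1986), and Shiryaev–Roberts variants solve Pollak's up to $o(1)$ (Pollak 1985; Tartakovsky, Pollak, and Polunchenko 2012). Their expansions differ by a bounded term. Lai (1998) gives first-order bounds of both types in general models. For the probability of detection, the Shewhart rule solves both problems when the change lasts one observation (Moustakides 2014), and a modified CUSUM solves the worst-history problem for geometric durations (Tartakovsky et al. 2021).

More recently, Tajer (2026) characterized Pollak's value by an infinite linear program. Tajer and Heydari (2026) solved an averaged fixed-window problem and proved asymptotic minimaxity under both criteria for long windows. Ramdas (2026) represented rules with a run length guarantee by e-detectors. We know of no earlier model-free bound on Lorden's optimum in terms of Pollak's.

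We compare the criteria without solving either problem. The contributions are as follows.

1. For every under-change law, and for both missed detections and expected delay, the optimal risks at average run length (ARL) $\gamma$ satisfy
$$\frac1\gamma\int_0^\gamma \mathcal R^L(t)\,dt\;\le\;\mathcal R^P(\gamma)\;\le\;\mathcal R^L(\gamma).$$
The under-change data may be dependent and nonstationary. With an explicit remainder, the same holds under the local conditional false alarm constraint (Theorem 1).

2. Every rule can be converted into a single rule, in the same ARL class, whose Lorden delay exceeds the original Pollak delay by at most $c(f)<\infty$ for every i.i.d. alternative $f$. So the two theories agree up to $O(1)$ even for nonparametric families. For intermittent changes, the two criteria and the three usual false alarm classes give six optimal detection probabilities, all within $c(f)\max_k\pi_k$ of each other, where $\pi$ is the law of the duration (Theorem 2).

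3. The lower bound in item 1 is attained in the limit for every continuous concave operating characteristic that rises from 0 to 1 (Theorem 3).

Section 2 sets up the problems. Section 3 constructs worst-history rules from arbitrary ones. Section 4 proves the comparison theorems, Section 5 proves sharpness, and Section 6 concludes.

## 2. Change detection formulations

### 2.1. The model

Observations $Y_1,Y_2,\dots$ take values in a standard Borel space. Under $\mathsf P_\infty$ they are i.i.d. with a known law $g$. An *alternative* is the law of an arbitrary sequence $Z_1,Z_2,\dots$. Under $\mathsf P_\nu$ the first $\nu$ observations are i.i.d. $g$, and $Y_{\nu+i}=Z_i$ while the change lasts, with $Z$ independent of $Y_1,\dots,Y_\nu$. If the $Z_i$ are i.i.d. with law $f$, we speak of the *i.i.d. alternative* $f$. Detection before the end of the change does not depend on later data, so all probabilities may be computed as if the change persisted.

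Write $\mathbf Y^n=(Y_1,\dots,Y_n)$ and $\mathbf Z^n=(Z_1,\dots,Z_n)$. For a finite string $y$, let $|y|$ be its length, $y_i^j=(y_i,\dots,y_j)$ a *block*, and $y^-$ the string without its last letter. Juxtaposition denotes concatenation, and $\varnothing$ is the empty string. All sets and functions are measurable.

A *rule* is a stopping time $T\ge1$, possibly randomized or infinite. As in Tajer (2026), we describe it by its survival function $s(y)$, the probability that $T>|y|$ when the data begin with $y$. Thus $s(\varnothing)=1$ and $0\le s(y)\le s(y^-)$. Conversely, any such function defines a rule: stop when $s(\mathbf Y^n)$ is at most an independent uniform variable.

### 2.2. Classes of procedures

The three classes discussed by Sokolov, Spivak, and Tartakovsky (2022) are
$$
\begin{aligned}
\mathbb C_\gamma&=\{T:\mathsf E_\infty T\ge\gamma\},\\
\mathbb C^\star(m,\alpha)&=\{T:\sup_{n\ge0}\mathsf P_\infty(n<T\le n+m)\le\alpha\},\\
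\mathbb C(m,\alpha)&=\{T:\sup_{n\ge0}\mathsf P_\infty(T\le n+m\mid T>n)\le\alpha\}.
\end{aligned}
$$
Let $\mathbb G_\gamma$ consist of the rules with $\mathsf P_\infty(T>n)=\rho^n$ for all $n$ and some $\rho\ge1-1/\gamma$. For $\gamma=m/\alpha$,
$$
\mathbb G_\gamma\subset\mathbb C_\gamma\cap\mathbb C(m,\alpha),\qquad
\mathbb C(m,\alpha)\subset\mathbb C^\star(m,\alpha)\cap\mathbb C_{\gamma-m}.\tag{1}
$$
The first inclusion uses $(1-\alpha/m)^m\ge1-\alpha$. The second is contained in Propositions 1 and 2 of that paper; the ARL bound follows by summing $\mathsf P_\infty(T>n)\ge(1-\alpha)^{\lceil n/m\rceil}$.

### 2.3. The two optimization problems

Given an alternative and weights $w_k\ge0$, define
$$
\begin{aligned}
R^P(T)&=\sup_\nu\sum_{k\ge0}w_k\,\mathsf P_\nu(T>\nu+k\mid T>\nu),\\
R^L(T)&=\sup_\nu\sum_{k\ge0}w_k\operatorname*{ess\,sup}\mathsf P_\nu(T>\nu+k\mid \mathbf Y^\nu,\,T>\nu).
\end{aligned}
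$$
Here $\nu$ ranges over the times with $\mathsf P_\infty(T>\nu)>0$, and the essential supremum is over the histories that survive to $\nu$. Clearly $R^P\le R^L$. Two choices of weights matter.

* If $w=\pi$ is a distribution on the durations $k\ge1$, then $\mathsf{LPD}^P=1-R^P$ and $\mathsf{LPD}^L=1-R^L$ are the two local probabilities of detection of Sokolov, Spivak, and Tartakovsky (2022).
* If $w\equiv1$, then $R^P$ is Pollak's delay. Lorden's delay lies between $R^P$ and $R^L$, so every upper bound on $R^L$ applies to it.

Let $\mathcal R^P(\gamma)$ and $\mathcal R^L(\gamma)$ be the infima of the two risks over $\mathbb C_\gamma$. For $w=\pi$ and fixed $m$, let $V^P(\alpha)$ and $V^L(\alpha)$ be the suprema of the two detection probabilities over $\mathbb C(m,\alpha)$. Both suprema equal 1 for $\alpha\ge1$.

Put $\ell(n)=\sum_{k<n}w_k$ for $n\le\infty$, and $\|w\|=\sup_k w_k$. The weights have *range* $K\ge1$ if $w_k=0$ for $k>K$.

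## 3. From arbitrary rules to scan rules

### 3.1. Scan rules

For a set $B$ of nonempty strings, let
$$
T_B=\inf\{n:(Y_i,\dots,Y_n)\in B\text{ for some }1\le i\le n\},\qquad
\tau_B=\inf\{k:\mathbf Z^k\in B\}.
$$
We call $T_B$ a *scan rule*. This is Lorden's (1971) scheme of repeated one-sided tests. CUSUM, window-limited CUSUM and the finite moving average are examples.

A rule *obeys* $B$ if $s(y)=0$ whenever $y$ has a block in $B$. Such a rule satisfies $T-\nu\le\tau_B$ whatever the history, so
$$
R^L(T)\le\mathsf E\,\ell(\tau_B).\tag{2}
$$
For weights of range $K$, inequality (2) only requires $T$ to obey $B^{K}=\{y\in B:|y|\le K\}$.

### 3.2. Averaging out the past

A *kernel of rate $p$* is a function $r$ from strings to $[0,\infty]$ such that
$$
r(\varnothing)\le p,\qquad \int r(xy)\,g(dx)\le r(y)\quad\text{for every string }y.\tag{3}
$$
The new letter $x$ is placed at the *beginning* of the string. Given a kernel, put
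$$
q(y)=\sum_{j=1}^{|y|}r(y_1^j),\qquad B_u=\{y:q(y)\ge u\}\quad(u>0),
$$
and abbreviate $T_u=T_{B_u}$ and $\tau_u=\tau_{B_u}$.

The next lemma averages over the change point with survival weights, as in Pollak and Tartakovsky (2009) and Tajer and Heydari (2026). What matters here is that the average satisfies (3).

**Lemma 1.** *(a) For every $T\in\mathbb C_\gamma$ there is a finite-valued kernel of rate $1/\gamma$ such that, for all alternatives and all weights,*
$$
\int_0^1\mathsf E\,\ell(\tau_u)\,du\le R^P(T).\tag{4}
$$
*(b) Let $T\in\mathbb C^\star(m,\alpha)$ and $\eta=\sqrt{K\alpha/m}<1-\alpha$. There is a finite-valued kernel of rate $\alpha/[m(1-\eta)(1-\eta-\alpha)]$ for which (4) holds for all alternatives and all weights of range $K$.*

*Proof.* Let $d(y)=s(y^-)-s(y)$ and $d(\varnothing)=0$. Choose $H\le L\le\infty$ with $D=\mathsf E_\infty(T\wedge H)<\infty$, and set
$$
r(y)=\frac1D\sum_{\nu\ge0:\ \nu+|y|\le L}\mathsf E_\infty\, d(\mathbf Y^\nu y).
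$$
This is finite, and $r(\varnothing)\le\mathsf P_\infty(T\le L)/D$. The integral in (3) is the same sum without the term $\nu=0$. So $r$ is a kernel.

If $H+|y|\le L$, telescoping gives
$$
q(y)\ge\frac1D\sum_{\nu<H}\mathsf E_\infty\big[s(\mathbf Y^\nu)-s(\mathbf Y^\nu y)\big]
=1-\frac1D\sum_{\nu<H}\mathsf E_\infty\, s(\mathbf Y^\nu y).
$$
Also, $\tau_u>k$ if and only if $q(\mathbf Z^k)<u$. Hence, when $H+k\le L$,
$$
\int_0^1\mathsf P(\tau_u>k)\,du=\mathsf E\big(1-q(\mathbf Z^k)\big)^+
\le\sum_{\nu<H}\frac{\mathsf P_\infty(T>\nu)}{D}\,\mathsf P_\nu(T>\nu+k\mid T>\nu).
$$
The coefficients on the right sum to one. Multiplying by $w_k$ and summing over $k$ gives (4).

For (a), we may assume $\mathsf E_\infty T<\infty$. Otherwise replace $T$ by $T\wedge n$ with $n$ large, which keeps it in $\mathbb C_\gamma$ and does not increase $R^P$. Now take $H=L=\infty$.

For (b), take $j=\lceil\eta/\alpha\rceil$, $L=jm$ and $H=L-K$. Then $L\ge K/\eta$, so $H\ge(1-\eta)jm$. Moreover $\mathsf P_\infty(T\le L)\le j\alpha\le\eta+\alpha$. Thus $D\ge jm(1-\eta)(1-\eta-\alpha)$, which gives the stated rate. ∎

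### 3.3. Reversing time

The rule $T_u$ examines every starting point, so a union bound on its false alarms would lose a factor of the window length. Reading the data backwards avoids this loss. The device is familiar from queueing theory (Loynes 1962).

**Lemma 2.** *For a kernel of rate $p$ and any $u>0$, we have $\mathsf E_\infty T_u\ge u/p$.*

*Proof.* Let $X_1,X_2,\dots$ be i.i.d. $g$. Put $M_0=0$, $M_n=q(X_n,X_{n-1},\dots,X_1)$ and $\sigma=\inf\{n:M_n\ge u\}$. By (3),
$$
\int q(xy)\,g(dx)=\int r(x)\,g(dx)+\sum_{j=1}^{|y|}\int r(xy_1^j)\,g(dx)\le p+q(y).
$$
So $M_n-np$ is a supermartingale, and optional stopping gives
$$u\,\mathsf P(\sigma\le n)\le\mathsf E M_{\sigma\wedge n}\le p\,\mathsf E\sigma .$$
If $\mathsf E\sigma<\infty$, let $n\to\infty$. In either case $\mathsf E\sigma\ge u/p$.

Appending letters on the right does not decrease $q$. Therefore a string has a block in $B_u$ if and only if it has a *suffix* in $B_u$. The suffixes of $(X_n,\dots,X_1)$ are the strings $(X_i,\dots,X_1)$, $i\le n$. Since $(X_n,\dots,X_1)$ has the law of $\mathbf Y^n$, we get $\mathsf P_\infty(T_u\le n)=\mathsf P(\sigma\le n)$ for every $n$. ∎

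### 3.4. Controlling the local probability of false alarm

A large ARL does not bound the local probability of false alarm. For window-limited scan rules we repair this with a fictitious past, in the spirit of Pollak's (1985) quasi-stationary start. The cost is twice the window length.

**Lemma 3.** *Suppose all strings in $B$ have length at most $K$, and $t=\mathsf E_\infty T_B\ge4K$. Then some rule in $\mathbb G_{t-2K}$ obeys $B$.*

*Proof.* Let $\chi(y)$ indicate that $y$ has no block in $B$, and let $a_n=\mathsf E_\infty\chi(\mathbf Y^n)$. Since $a_{i+j}\le a_ia_j$, Fekete's lemma gives $\rho=\lim a_n^{1/n}=\inf_{n\ge1} a_n^{1/n}$. If $\rho=1$, then $T_B$ itself will do. So assume $\rho<1$, in which case $t<\infty$.

We first bound $\rho$. If $|y|=K$, then $\chi(xyz)=\chi(xy)\chi(yz)$ for all strings $x,z$. Hence
$$
\chi(x)\chi(yz)-\chi(xyz)\le[\chi(x)-\chi(xy)]\,\chi(z).
$$
Taking expectations gives $a_ia_{K+j}-a_{i+K+j}\le(a_i-a_{i+K})a_j$. Sum over $j\ge0$, and write $A_n=\sum_{j\ge n}a_j$. Since $A_0=t$ and $A_K\ge t-K$,
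$$
t\,a_n\le A_n+K a_{n-K}\tag{5}
$$
for $n\ge K$. With $a_n=1$ for $n<0$, (5) also holds for $0\le n<K$, because then $t\le A_n+K$.

Let $t'=t-2K\ge2K$ and $\zeta=(1-1/t')^{-1}$, so that $\zeta^K\le2$. Suppose $\rho\zeta<1$. Then $S=\sum_{n\ge0}\zeta^na_n$ is finite, and
$$
\sum_{n\ge0}\zeta^nA_n=t'S-t(t'-1),\qquad \sum_{n\ge0}\zeta^na_{n-K}\le t'-1+2S.
$$
Multiplying (5) by $\zeta^n$ and summing gives $tS\le tS-(t-K)(t'-1)$, a contradiction. Thus $\rho\ge1-1/t'$.

We now construct the rule. For $0<\xi<1/\rho$, put
$$
S(\xi)=\sum_{n\ge0}\xi^na_n,\qquad s_\xi(y)=\frac1{S(\xi)}\sum_{n\ge0}\xi^n\,\mathsf E_\infty\chi(\mathbf Y^ny).
$$
Each $s_\xi$ is a survival function with $s_\xi\le\chi$. Since $a_n\ge\rho^n$, we have $S(\xi)\to\infty$ as $\xi\uparrow1/\rho$. Therefore
$$
\mathsf E_\infty s_\xi(\mathbf Y^j)=\xi^{-j}\Big(1-\frac{1}{S(\xi)}\sum_{n<j}\xi^na_n\Big)\longrightarrow\rho^j .
$$
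By a diagonal argument, along some sequence $\xi\uparrow1/\rho$ the functions $s_\xi$ converge weakly in $L^2(g^{\otimes j})$ for every $j$. The limit $s$ has $\mathsf E_\infty s(\mathbf Y^j)=\rho^j$, and it satisfies $0\le s(y)\le s(y^-)$ and $s\le\chi$ almost everywhere. Replace $s(y)$ by $\chi(y)\min_{0\le j\le|y|}s(y_1^j)^+$. This changes $s$ only on null sets and makes the inequalities hold everywhere. ∎

## 4. Comparison of the two formulations

### 4.1. The cost in false alarms

**Theorem 1.** *(a) For every alternative, all weights and every $\gamma\ge1$,*
$$
\frac1\gamma\int_0^\gamma\mathcal R^L(t)\,dt\le\mathcal R^P(\gamma)\le\mathcal R^L(\gamma).\tag{6}
$$
*(b) For every $T\in\mathbb C_\gamma$ and $0<u<1$, there is a scan rule $T_u\in\mathbb C_{u\gamma}$ such that*
$$R^L(T_u)\le \frac{R^P(T)}{1-u}$$
*for all alternatives and all weights simultaneously.*

*(c) For every alternative, every $\pi$ of range $K$, and all $m$ and $\alpha$,*
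$$
V^L(\alpha)\le V^P(\alpha)\le\int_0^1V^L(\alpha/u)\,du+\Big(1+\frac{4K}{m}\Big)\alpha .\tag{7}
$$
*For arbitrary $\pi$, (7) holds for every $K$ with $\sum_{k>K}\pi_k$ added on the right.*

*Proof.* Let $T\in\mathbb C_\gamma$ and take the kernel of Lemma 1(a). Lemma 2 gives $T_u\in\mathbb C_{u\gamma}$. By (2),
$$\mathcal R^L(u\gamma)\le R^L(T_u)\le\mathsf E\,\ell(\tau_u).$$
Integrating over $u$ and using (4) proves (a). Since $\tau_u$ is nondecreasing in $u$, (4) also gives $(1-u)\,\mathsf E\,\ell(\tau_u)\le R^P(T)$, which proves (b).

For (c), put $\gamma=m/\alpha$ and $\gamma_1=\gamma-m$. We may assume $\gamma_1>4K$, since otherwise the remainder in (7) is at least 1. If $T\in\mathbb C(m,\alpha)$, then $T\in\mathbb C_{\gamma_1}$ by (1). Take the corresponding kernel.

The scan rule with set $B_u^K$ stops no earlier than $T_u$, so its ARL is at least $u\gamma_1$. When $u\gamma_1\ge4K$, Lemma 3 gives a rule in $\mathbb G_{u\gamma_1-2K}$ that obeys $B_u^K$. Put $h(t)=1-V^L(m/t)$. By (1) and (2), $h(u\gamma_1-2K)\le\mathsf E\,\ell(\tau_u)$. Now (4) yields
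$$
R^P(T)\ge\frac1\gamma\int_{2K}^{\gamma-m-2K}h(t)\,dt\ge\frac1\gamma\int_0^\gamma h(t)\,dt-\frac{m+4K}{\gamma},
$$
because $0\le h\le1$. This is (7). For general $\pi$, discard the weights beyond $K$. This does not increase $R^P$, and it lowers $R^L$ by at most $\sum_{k>K}\pi_k$. ∎

Part (b) is multiplicative, so it remains informative when misses are very rare. For example, halving the ARL and doubling the miss probabilities turns any averaged guarantee into a worst-history guarantee.

The next corollary bounds the area between the two optimal operating characteristics, drawn with a logarithmic false alarm axis.

**Corollary 1.** *Let $w=\pi$. For every alternative and every $0<\varepsilon\le1$,*
$$
\int_1^\infty\big[\mathcal R^L(\gamma)\wedge\varepsilon-\mathcal R^P(\gamma)\wedge\varepsilon\big]\frac{d\gamma}{\gamma}\le\varepsilon .\tag{8}
$$
*If $\pi$ has range $K$, then for $0<\alpha_0<1$,*
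$$\int_0^{\alpha_0}\big[V^P(\alpha)-V^L(\alpha)\big]\frac{d\alpha}{\alpha}\le1+\Big(1+\frac{4K}{m}\Big)\alpha_0 .$$

*Proof.* Let $h$ be bounded, nondecreasing and zero on $(0,1]$, and put $\bar h(\gamma)=\gamma^{-1}\int_0^\gamma h$. Then $\gamma\bar h'=h-\bar h\ge0$ almost everywhere, so
$$
\int_1^\infty(h-\bar h)\,\frac{d\gamma}{\gamma}=h(\infty).\tag{9}
$$
For (8), take $h=\mathcal R^L\wedge\varepsilon$. By (6), $\mathcal R^P\wedge\varepsilon\ge\bar h$. For the second claim, take $h(t)=1-V^L(m/t)$ and use (7). ∎

Let $\gamma^L(\beta)$ and $\gamma^P(\beta)$ be the suprema of the ARLs compatible with miss probability $\beta$ under the two criteria. When they are finite, Fubini's theorem turns (8) into
$$
\exp\Big\{\frac1\varepsilon\int_0^\varepsilon\log\frac{\gamma^P(\beta)}{\gamma^L(\beta)}\,d\beta\Big\}\le e .
$$
So over any range $(0,\varepsilon)$ of miss probabilities, protection against the worst history costs at most a factor $e$ in ARL, in geometric mean.

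### 4.2. The cost in detection

In (6) the best level $u$ may depend on the alternative. We now combine all levels into one rule, by letting later observations confirm weak evidence.

Fix a finite function $W\ge0$ on strings such that $W(\varnothing)=1$ and $W(\mathbf Y^n)$ is a $\mathsf P_\infty$-supermartingale. For an i.i.d. alternative $f$, define
$$
\theta_u=\inf\{n:W(\mathbf Z^n)\ge64/u^2\},\qquad c(f)=2\int_0^1\mathsf E\,\theta_u\,du .
$$

**Proposition 1.** *(a) Suppose $f\ll g$ and $\lambda=\log(df/dg)(Z_1)$ has mean $I\in(0,\infty)$. If $W$ is the likelihood ratio, then*
$$c(f)\le \frac{13}{I}+\frac{2\,\mathsf E(\lambda^+)^2}{I^2}.$$
*(b) There is a single $W$ with $c(f)<\infty$ for every $f\ne g$. Moreover, $c$ is bounded on every set of laws that is compact in total variation and does not contain $g$.*

*Proof.* (a) By Lorden (1970), a random walk with step $\lambda$ overshoots any level $b\ge0$ by at most $\mathsf E(\lambda^+)^2/I$ in expectation. Wald's identity then gives $\mathsf E\theta_u\le\log(64/u^2)/I+\mathsf E(\lambda^+)^2/I^2$. Finally, $2(\log64+2)<13$.

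(b) Enumerate as $\Lambda_1,\Lambda_2,\dots$ the functions $1+\delta(\mathbf 1_A-g(A))$, where $\delta\in(0,1)$ is rational and $A$ ranges over a countable generating algebra. Put $W(y)=\sum_i2^{-i}\prod_j\Lambda_i(y_j)$.

If $f\ne g$, then $f(A)>g(A)$ for some $A$. Taking $\delta$ small gives an index $i$ with $I_i(f)=\int\log\Lambda_i\,df>0$. Since $\Lambda_i\le2$, Wald's identity gives
$$\mathsf E\theta_u\le\frac{\log(64/u^2)+(i+1)\log2}{I_i(f)} .$$
Each $I_i$ is continuous in total variation, so $c$ is locally bounded away from $g$. ∎

**Theorem 2.** *(a) For every $T\in\mathbb C_\gamma$ there is a nonrandomized scan rule $T'\in\mathbb C_{2\gamma}$ such that*
$$
R^L(T')\le R^P(T)+c(f)\,\|w\|\tag{10}
$$
*for all i.i.d. alternatives $f$ and all weights simultaneously.*

*(b) Let $\gamma=m/\alpha$, $\alpha\le1/10$ and $K\le\gamma/25$. For every $T\in\mathbb C_\gamma\cup\mathbb C^\star(m,\alpha)$, there is $T'\in\mathbb G_\gamma\subset\mathbb C(m,\alpha)$ that satisfies (10) for all $f$ and all weights of range $K$.*

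*(c) Let $w\equiv1$, $\gamma\ge2$ and $K=\lfloor\gamma/2\rfloor$. For every $T\in\mathbb C_\gamma$ there is $T'\in\mathbb G_\gamma$ such that $R^L(T')\le D/(1-D/K)$ for every $f$ with $D:=R^P(T)+c(f)<K$.*

*Proof.* Let $r$ be the kernel of Lemma 1 and $p$ its rate. Put
$$G(y)=\tfrac12\max_{0\le j\le|y|}W(y_1^j)^{1/2}.$$
This is a calibrated running maximum in the sense of Dawid et al. (2011). Ville's inequality $\mathsf P_\infty(\sup_nW(\mathbf Y^n)\ge x)\le1/x$ gives $\mathsf E_\infty G(\mathbf Y^n)\le1$. Define
$$
Q(y)=\sum_{j=1}^{|y|}r(y_1^j)\,G(y_{j+1}^{|y|}),\qquad B=\{y:Q(y)\ge2\}.
$$

*False alarms.* Let $\Delta(y)=G(y)-G(y^-)\ge0$ and $\Delta(\varnothing)=G(\varnothing)$. Put
$$
\tilde r(y)=\sum_{j=1}^{|y|}r(y_1^j)\,\Delta(y_{j+1}^{|y|})+p\sum_{i\ge0}\mathsf E_\infty\Delta(\mathbf Y^iy).
$$
Then $\tilde r(\varnothing)=p\lim_n\mathsf E_\infty G(\mathbf Y^n)\le p$.

Now integrate $\tilde r(xy)$ against $g(dx)$. By (3), the term $j=1$ contributes at most $p\Delta(y)$, and the terms $j\ge2$ contribute at most the first sum in $\tilde r(y)$. The last series contributes $p\sum_{i\ge1}\mathsf E_\infty\Delta(\mathbf Y^iy)$. The total is at most $\tilde r(y)$, so $\tilde r$ is a kernel of rate $p$.

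Telescoping gives $\sum_{n=1}^{|y|}\tilde r(y_1^n)\ge Q(y)$. Lemma 2, applied to $\tilde r$, therefore shows that
$$
\mathsf E_\infty T_B\ge2/p.\tag{11}
$$

*Detection.* Fix $u\in(0,1)$, and let $\tau_v$ refer to the original kernel $r$. Let $\theta_u^{(j)}$ be $\theta_u$ computed from $Z_{j+1},Z_{j+2},\dots$, with $\theta_u^{(\infty)}=0$. Put
$$
\Theta_u=\frac2u\int_0^u\theta_u^{(\tau_v)}\,dv .
$$
Each $\tau_v$ is a stopping time for the i.i.d. sequence $Z$, so $\mathsf E\Theta_u\le2\,\mathsf E\theta_u$.

We claim that $\tau_B\le\tau_u+\Theta_u$. Assume the right side is finite, and let $n=\tau_u+\lfloor\Theta_u\rfloor$. By Markov's inequality, the set
$$J=\{v\in(0,u]:\theta_u^{(\tau_v)}\le\Theta_u\}$$
has Lebesgue measure at least $u/2$. For $v\in J$ we have $\tau_v+\theta_u^{(\tau_v)}\le n$, and hence $G(Z_{\tau_v+1},\dots,Z_n)\ge4/u$. The set $\{v>0:\tau_v=j\}$ is an interval of length $r(\mathbf Z^j)$. Therefore
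$$
Q(\mathbf Z^n)\ge\int_JG(Z_{\tau_v+1},\dots,Z_n)\,dv\ge\frac u2\cdot\frac4u=2,
$$
which proves the claim.

It follows that $\mathsf E\,\ell(\tau_B)\le\mathsf E\,\ell(\tau_u)+2\|w\|\,\mathsf E\theta_u$ for every $u$. The left side does not depend on $u$. Integrating and using (4), we get
$$
\mathsf E\,\ell(\tau_B)\le R^P(T)+c(f)\|w\|.\tag{12}
$$

*Conclusion.* For (a), take $T'=T_B$ and use (2), (11) and (12).

In (b) we have $\eta\le1/5$, so either part of Lemma 1 gives $2/p\ge1.12\,\gamma$. This exceeds both $4K$ and $\gamma+2K$. Apply Lemma 3 to $B^K$, then use (2) and (12).

In (c) we have $2/p\ge2\gamma\ge4K$, so Lemma 3 gives $T'\in\mathbb G_\gamma$ obeying $B^K$. Cut $Z$ into consecutive blocks of length $K$. Whatever the history, $T'$ has stopped once one of these blocks has a prefix in $B$. By Wald's identity, the time until this happens has mean $\mathsf E(\tau_B\wedge K)/\mathsf P(\tau_B\le K)$. By (12) and Markov's inequality, this is at most $D/(1-D/K)$. ∎

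Parts (a) and (c) transfer results between the two criteria. Consider any family of i.i.d. alternatives on which $c$ is bounded. A lower bound on the Lorden delays of all rules in $\mathbb C_\gamma$ holds for Pollak delays up to $O(1)$. Any profile of Pollak delays achievable in $\mathbb C_\gamma$ is achievable under Lorden's criterion up to $O(1)$. In particular, the $\log\log\gamma$ penalties for unknown parameters are the same in the two theories. By (c), for delays of order $\log\gamma$ the run length can also be made exactly geometric, at a further cost of $o(1)$.

For intermittent changes, part (b) and (1) show that the six optimal detection probabilities differ by at most $c(f)\max_k\pi_k$. The converted rule does not depend on $f$ or on $\pi$ beyond its range, so it inherits the adaptivity of the original rule.

## 5. Sharpness of the bounds

**Theorem 3.** *Let $\psi:[0,\infty)\to[0,1]$ be continuous and concave, with $\psi(0)=0$ and $\psi(x)=1$ for $x\ge1$. There are i.i.d. Bernoulli models, duration laws $\pi^{(n)}$ of range $2n$, and numbers $\gamma_n$ with $\gamma_n/n\to\infty$, such that for every $x>0$,*
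$$
\sup_T\mathsf{LPD}^L(T)\to\psi(x),\qquad \sup_T\mathsf{LPD}^P(T)\to\int_0^1\psi(x/u)\,du .
$$
*The suprema may be taken over $\mathbb C_{\gamma_n/x}$ or, for any fixed $m$, over $\mathbb C(m,mx/\gamma_n)$.*

*Proof.* Let $a=e^{-1/\sqrt n}$. Take $g(1)=a$, $g(0)=1-a$ and $f(1)=1$. Define $\pi$ by its tails $\bar\pi(h)=\sum_{k\ge h}\pi_k$, setting $\bar\pi(h)=\psi(a^{h-n})$ for $1\le h\le2n$ and $\bar\pi(h)=0$ afterwards. Put $\gamma_n=1/[(1-a)a^n]$.

*Upper bounds.* Let $T\in\mathbb C_\gamma$ have $\mathsf{LPD}^L(T)=\beta>0$, and let $b>0$ be the least solution of $\psi(b)=\beta$. For a history $y$ of length $\nu$ with $s(y)>0$, define a random variable $H$ by $\mathsf P(H>k)=s(y1^k)/s(y)$, where $1^k$ is a run of $k$ ones. By Jensen's inequality,
$$
\beta\le\mathsf E\,\bar\pi(H)\le\psi(a^{-n}\,\mathsf E a^H),\qquad\text{so}\qquad\mathsf E a^H\ge a^nb .
$$
Given $\mathbf Y^\nu=y$ and $T>\nu$, the quantity $\mathsf Ea^H$ is the $\mathsf P_\infty$-probability of an alarm before the next zero.

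Call $\nu$ a *start* if $\nu=0$ or $Y_\nu=0$. These alarm events are disjoint for distinct starts, so
$$
1\ge a^nb\sum_{\nu\ge0}\mathsf P_\infty(\nu\text{ is a start},\,T>\nu).
$$
The term $\nu=0$ equals 1. For $\nu\ge1$ the term is at least $(1-a)\mathsf P_\infty(T\ge\nu)-\mathsf P_\infty(T=\nu)$. The sum is therefore at least $(1-a)\gamma$, which gives $b\le\gamma_n/\gamma$. Thus $\mathsf{LPD}^L(T)\le\psi(\gamma_n/\gamma)$ on $\mathbb C_\gamma$, for every $\gamma>0$. By (6),
$$\mathsf{LPD}^P(T)\le\int_0^1\psi\big(\gamma_n/(u\gamma)\big)\,du\quad\text{on }\mathbb C_\gamma .$$
By (1) and continuity, the same limiting bounds hold in the conditional class.

*Lower bounds.* Let $h$ be the least integer with $a^{h-1-n}\le x$. Then $h=n+O(\sqrt n)$ and $a^{h-n}\to x$. For $0\le j<h$, put
$$
\mu_j=\frac{1-a}{\rho}\Big(\frac a\rho\Big)^j,\qquad\text{so that}\qquad\sum_{j<h}\mu_j=\frac{(1-a)\,[1-(a/\rho)^h]}{\rho-a}.
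$$
At $\rho=1$ the sum is below 1. At $\rho=a^{1/h}$ we have $\rho-a\le(1-a)(1-1/h)$, so the sum is at least $(1-a^{h-1})/(1-1/h)$. This exceeds 1 for large $n$. Choose $\rho\in[a^{1/h},1)$ so that the sum equals 1. Then
$$
1-\rho=(1-a)(a/\rho)^h\le(1-a)a^{h-1}\le x/\gamma_n .
$$

Draw $C_0$ from $\mu$, set $C_i=(C_{i-1}+1)Y_i$, and stop when $C_i=h$. We have $1-a=\rho\mu_0$ and $a\mu_j=\rho\mu_{j+1}$ for $j+1<h$. By induction, $\mathsf P_\infty(T>\nu,\,C_\nu=j)=\rho^\nu\mu_j$. Hence $T\in\mathbb G_{\gamma_n/x}$, which lies in both classes.

The delay of this rule is at most $h$, so $\mathsf{LPD}^L(T)\ge\bar\pi(h)\to\psi(x)$. Finally,
$$
\mathsf{LPD}^P(T)=\sum_{j<h}\mu_j\,\bar\pi(h-j)\ge\sum_{j<h}(1-a)a^j\,\psi(a^{h-n}/a^j)\longrightarrow\int_0^1\psi(x/u)\,du,
$$
since the last sum is a Riemann sum with nodes $u=a^j$. ∎

So (6) and (7) become equalities in the limit, for every such shape $\psi$. By (9) and Fatou's lemma, the constant in (8) at $\varepsilon=1$ is sharp, and hence so is the factor $e$. The degeneracy of $f$ is inessential: changing it by $o(1/n)$ in total variation changes every detection probability by $o(1)$.

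The choice $\psi(x)=x\wedge1$ gives the limits $x$ and $x(1+\log(1/x))$ for $x<1$. Two conclusions follow. First, no universal ARL factor works at every detection probability, so Corollary 1 cannot be made pointwise. Second, at $x=1/e$ the gap tends to $1/e$, while $\max_k\pi_k\le1-a\le I=n^{-1/2}$ for large $n$. The term $\|w\|/I$ supplied by Theorem 2 and Proposition 1(a) therefore has the right order.

## 6. Conclusions and discussion

The worst-history and averaged formulations are linked by one sharp inequality, valid for every under-change law and every duration distribution. For i.i.d. alternatives they also agree up to an additive constant, simultaneously over all alternatives. In both comparisons the scan rules of Lorden (1971) suffice, so the form shared by CUSUM, window-limited CUSUM and the finite moving average loses little against arbitrary rules. For window-limited scan rules, the most stringent false alarm constraint costs at most twice the window length in ARL.

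The proofs use two assumptions. Time reversal needs i.i.d. nominal data with a known law, and (2) needs the under-change data to be independent of the past. Additive changes in time-invariant linear models are covered whenever their innovations satisfy both. It remains open what replaces (6) for a composite nominal law, and what the best constant in (10) is.
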